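# Hierarchical Ordered Momentum for Near-Optimal Non-Convex Learning under Every Delay Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous methods with local momentum are known to converge under arbitrary delays. However, their guarantees do not say what is achievable under a given delay pattern, and they show no gain from local updates or momentum. We determine what is achievable, up to logarithmic factors, for non-convex objectives with a Lipschitz Hessian. The answer is one combinatorial quantity, the *multiscale depth* of the pattern. It applies to every arrival sequence at a parameter server and, more generally, to every dependency graph. The upper bound comes from a new method, hierarchical ordered momentum (HOrMo), which measures local momentums at all dyadic time scales with increasing accuracy. On a parameter server, HOrMo needs no knowledge of the delays. The lower bound holds for all randomized algorithms, including those that know the delays in advance. We also show that reordering the same communication rounds can change the answer polynomially, and that no fixed number of batch sizes suffices.

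## 1 Introduction

Momentum is a standard component of stochastic gradient descent (SGD). In non-convex optimization, it provably accelerates convergence when the Hessian is Lipschitz. An $\epsilon$-stationary point can then be found with $O(\epsilon^{-7/4})$ exact gradients (Carmon et al. 2017, up to a logarithm; Li and Lin 2023). This rate was recently shown to be optimal (Zhou 2026; Zhang et al. 2026). With noisy gradients, the optimal order is $\epsilon^{-7/2}$ (Cutkosky and Mehta 2020; Arjevani et al. 2020).

In distributed learning, a gradient is often computed before earlier gradients have arrived. Asynchronous SGD tolerates arbitrary delays (Koloskova et al. 2022; Mishchenko et al. 2022), and so does ordered momentum (Shi et al. 2024; Dahan et al. 2026). When only the gradient is Lipschitz, methods that collect fresh mini-batches have optimal time complexity under varying worker speeds (Tyurin and Richtárik 2023; Tyurin 2024) and adapt to delay quantiles (Attia et al. 2025).

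Local updates let a worker compute several gradients per message. Shi, Wang, and Li (2026) combine them with ordered momentum in OrLoMo and prove convergence under arbitrary delays. Their bound is the same for all delay patterns and is no better than that of mini-batching. A Lipschitz Hessian is known to make local updates more effective (Yuan and Ma 2020; Glasgow et al. 2022), and Woodworth et al. (2021) give a convex lower bound under this assumption. These three works treat identical synchronous rounds. For general dependency graphs, Woodworth et al. (2018) give convex lower bounds in terms of size and longest path. To our knowledge, no earlier work determines the complexity with a Lipschitz Hessian for a general delay pattern.

This paper makes the following contributions.

- We propose HOrMo. For all tolerances $G\ge\epsilon$ simultaneously, only $\tilde O(\epsilon^{-7/4}G^{1/4})$ of its gradients need error below $G$. The errors may be adversarial (Theorem 1).
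- We prove that multiscale depth characterizes what can be solved on every delay pattern, up to logarithmic factors (Theorems 2 and 3). On every arrival sequence, HOrMo competes with the best algorithm designed for that sequence (Corollary 1).
- We show that the order of the rounds matters polynomially, and that an unbounded number of batch sizes is necessary (Proposition 1).

## 2 Preliminary

### 2.1 Problem Formulation

We minimize $F:\mathbb R^d\to\mathbb R$ from the initial point $0$, using stochastic gradients $g(w;\xi)$. Each evaluation uses a fresh independent sample $\xi$. An algorithm *succeeds* if, on every admissible instance, its output satisfies $\|\nabla F(\hat w)\|\le\epsilon$ with probability at least $2/3$.

The known parameters are the noise level $\sigma>0$, the Lipschitz constants $L$ and $\rho$ of the gradient and Hessian, and the initial gap $\Delta$. We set
$$\kappa=\frac{L}{\sqrt{\rho\epsilon}},\qquad R=\frac{\sqrt\rho\,\Delta}{\epsilon^{3/2}},$$
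and assume $\kappa,R\ge1$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2\kappa R)$, and never any dependence on $d$.

Replacing $F(w)$ by $\sqrt{\rho/\epsilon^3}\,F(\sqrt{\epsilon/\rho}\,w)$ gives $\epsilon=\rho=1$, $L=\kappa$ and $\Delta=R$, and replaces $\sigma$ by $\sigma/\epsilon$. The algorithms, lemmas and proofs use these normalized units.

### 2.2 Ordered Local Momentum

There are $K$ workers and one server. A *job* consists of $S$ sequential gradient evaluations on one worker. At global iteration $t=0,\dots,T-1$, job $t$ arrives, and its worker immediately starts a new job. Job $t$ started after the first $ite(t)$ arrivals. The arrival sequence is arbitrary, but fixed independently of the samples and of the algorithm's randomness.

In OrLoMo, a job starts with zero momentum and reports its displacement $\Delta w$ and final momentum $\Delta u$. A report that is $e$ momentum updates late contributes a multiple of $\Delta w+(\beta+\dots+\beta^e)\Delta u$. Our method is built on the case $\beta=1$ of this rule, namely $\Delta w+e\,\Delta u$.

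### 2.3 Delay Patterns and Multiscale Depth

Following Woodworth et al. (2018), a *delay pattern* is a nonempty finite strict partial order $\mathcal G=(V,\prec)$. Each node evaluates one stochastic gradient. Its query may depend arbitrarily on shared randomness and on the answers at preceding nodes. The output may depend on all answers.

An arrival sequence gives the pattern $\mathcal G_T$ with $ST$ nodes. Each job is a chain, and job $t$ precedes job $t'$ when $t<ite(t')$. General patterns also cover unequal job lengths, hierarchical clusters and time-varying decentralized networks.

For $m\in[1,\sqrt\kappa]$, define the batch size
$$b(m)=\left\lceil \frac{\sigma^2}{\epsilon^2m^8}\right\rceil .$$
A *word* is a finite sequence $(m_1,\dots,m_k)$ of such numbers, and its *weight* is $\sum_i1/m_i$. The word *fits* in $\mathcal G$ if there are node sets $V_1\prec\dots\prec V_k$ with $|V_i|\ge b(m_i)$. Here $V_i\prec V_{i+1}$ means that every node of $V_i$ precedes every node of $V_{i+1}$.

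**Definition 1.** The *multiscale depth* $D(\mathcal G)$ is the infimum of the weights of the words that do not fit in $\mathcal G$.

The depth does not depend on $\Delta$. For example, a long chain has depth of order $|V|/(\sqrt\kappa+\sigma^2/\epsilon^2)$.

## 3 Methodology

### 3.1 HOrMo

Let $J$ be the least positive integer with $2^J\ge160(J+1)^{3/2}\sqrt\kappa$. Set
$$n=J+1,\quad N=2^J,\quad \eta=\frac1{10n},\quad M=200n^4,\quad\gamma=\frac1{64\kappa}.$$
Then $n=O(\log 2\kappa)$ and $N\le320n^{3/2}\sqrt\kappa$. For $j=0,\dots,J$, set
$$\omega_j=2^{-j},\quad\beta_j=\frac{1-\omega_j}{1+\omega_j},\quad\gamma_j=\frac{2(1+\beta_j)\gamma}{n},\quad\delta_j=\frac{\kappa}{1000\,n^6\,4^j},\quad G_j=\frac{\delta_j^2}4 .$$

**Requests.** A *level-$j$ request* at $w$ returns a vector $\hat g_j(w)$ within distance $G_j$ of $\nabla F(w)$. At the current point $w$, write $H=\nabla^2F(w)$. We estimate $Hz$ with two requests:
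$$\mathcal H_j(z)=\frac{\|z\|}{\delta_j}\left[\hat g_j\!\left(w+\delta_j\frac z{\|z\|}\right)-\hat g_j(w)\right],\qquad\mathcal H_j(0)=0.$$
Noisier requests therefore probe farther from $w$.

**Local momentums.** For a trajectory with $z_{-1}=z_0=0$, let $a_t=z_t-2z_{t-1}+z_{t-2}$. For a block $I$ of consecutive times ending at $e_I$, define
$$\Delta u_I=\sum_{s\in I}a_s,\qquad \Delta w_I=\sum_{s\in I}(e_I-s+1)a_s .$$
These are the momentum and displacement that the block would produce from rest.

Let $\mathcal P(t)$ partition $\{1,\dots,t\}$ into consecutive blocks whose lengths are the powers of two in the binary expansion of $t$, longest first. Then
$$z_t=\sum_{I\in\mathcal P(t)}\big[\Delta w_I+(t-e_I)\Delta u_I\big].\tag{1}$$
HOrMo estimates $Hz_t$ through (1). When short blocks merge into a long one, it replaces their coarse measurements by a more accurate one. The longer the block, the less often this happens.

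**The solver.** Define
$$\Gamma(q)=\sum_{j=0}^J\frac{\gamma_jq}{(1-q)(1-\beta_jq)}.$$
This function increases from $0$ to $\infty$ on $(0,1)$. Let $q_*$ solve $\Gamma(q_*)=1$, and put $\pi_t=(1-q_*)q_*^t/(1-q_*^N)$.

> **Algorithm 1: Solve$(\mu,v)$**
>
> Start with $z_0=0$ and $u_0^j=0$ for all $j$. For $t=0,\dots,N-1$:
>
> 1. If $t\ge1$, let $I$ be the last block of $\mathcal P(t)$, with $|I|=2^j$. Store $h_I^w=\mathcal H_j(\Delta w_I)$ and $h_I^u=\mathcal H_j(\Delta u_I)$.
> 2. Set $f_t=v-\mu z_t-\sum_{I\in\mathcal P(t)}[h_I^w+(t-e_I)h_I^u]$.
> 3. If $\|f_t\|>M\|v\|$, return the *certificate* $f_t$.
> 4. Set $u_{t+1}^j=\beta_ju_t^j+\gamma_jf_t$ for all $j$, and $z_{t+1}=z_t+\sum_ju_{t+1}^j$.
>
> Return the *solution* $\bar z=\sum_{t<N}\pi_tz_t$.

> **Algorithm 2: HOrMo**
>
> Start with $w=0$. Repeat for $\lfloor512R\rfloor+1$ epochs:
>
> 1. Set $g=\hat g_J(w)$ and $x_0=0$.
> 2. For $i=0,\dots,2n-1$, call Solve$(1,-g-2x_i-\mathcal H_J(x_i))$. If it returns a solution $\bar z$, set $x_{i+1}=x_i+\bar z$. If it returns a certificate $y$, leave this loop.
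> 3. If there is a certificate, then for $k=1,\dots,\lceil\log_2\kappa\rceil$ call Solve$(2^k,y)$. Replace $y$ whenever a new certificate is returned.
> 4. If $\|\hat g_J(w+x_i)\|\le3/4$ for a computed $x_i$, output $w+x_i$ and stop.
> 5. The *candidates* are $g$, the computed $x_i$, and the solutions from step 3. Scale each nonzero candidate to a unit vector $p$ with $g^\top p\le0$. Choose the one minimizing $8g^\top p+\frac12p^\top\mathcal H_J(p)$, and set $w\leftarrow w+p/8$.

Skipped steps are padded with dummy requests. Thus the sequence of request levels is fixed in advance.

The state consists of $O(n)$ vectors, because adjacent blocks $I',I''$ merge by
$$\Delta u=\Delta u_{I'}+\Delta u_{I''},\qquad\Delta w=\Delta w_{I'}+|I''|\Delta u_{I'}+\Delta w_{I''}.$$

**Asynchronous implementation.** Put $m_{(j)}=\max\{1,2^{-j}\sqrt\kappa\}$. A level-$j$ request is answered by a median of means of $B_j=\Lambda_0\,b(m_{(j)})$ samples, where the integer $\Lambda_0=\tilde O(1)$ is fixed in Appendix A.3.

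Cut the request sequence greedily into *packets*. A packet is a maximal run with total batch size at most $S$, or a single request with batch size $B>S$. After each arrival, the server sends that worker the current state and the first unfinished packet.

- For a packet of the first kind, the worker runs HOrMo locally and returns the new state. The first such job to arrive finishes the packet.
- For a packet of the second kind, the worker samples at the requested point and returns the partial sums for the median of means. The first $\lceil B/S\rceil$ such jobs finish the packet.

Jobs that arrive for a finished packet are ignored. No worker waits, and each message contains $O(\log(2\kappa R))$ vectors.

**Remark 1.** Step 4 of Algorithm 1 is aggregated momentum (Lucas et al. 2019). Our use of a phase margin is related to corner gradient descent (Yarotsky 2025), and $\mathcal P(t)$ is the decomposition of Fenwick (1994). Algorithm 2 draws on the "solve or certify" principle of Carmon et al. (2017), the shifted systems of Agarwal et al. (2017), and the relative residual test of Monteiro and Svaiter (2013).

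### 3.2 Convergence Analysis

All proofs are in the appendix.

**Assumption 1.** For all $w$, $\mathbb E\,g(w;\xi)=\nabla F(w)$ and $\mathbb E\|g(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.

**Assumption 2.** $\nabla F$ is $L$-Lipschitz, and $\nabla^2F$ is $\rho$-Lipschitz in operator norm.

**Assumption 3.** $F(0)-\inf F\le\Delta$.

Individual samples need not be smooth, and no Hessian oracle is used. In the lemmas, every request is assumed to meet its tolerance. We write $P_E$ for the spectral projector of $H$ on a set $E\subset\mathbb R$.

**Lemma 1.** We have $\|\mathcal H_j(z)-Hz\|\le\delta_j\|z\|$. At every step that Algorithm 1 reaches,
$$f_t=v-(H+\mu)z_t+r_t\quad\text{with}\quad\|r_t\|\le\eta\|v\|/2 .$$

**Lemma 2.** Write $(1+h\Gamma(q))^{-1}=\sum_{t\ge0}c_t(h)q^t$. Then $\sum_{t<N}\sup_{0\le h\le3\kappa}|c_t(h)|\le10n^3$.

**Lemma 3.** Let $1\le\mu\le2\kappa$. A solution $\bar z$ of Solve$(\mu,v)$ satisfies $\|(H+\mu+1)\bar z-v\|\le\eta\|v\|$. A certificate $y$ is nonzero and satisfies $\|P_{[-\mu,\infty)}y\|\le\eta\|y\|$.

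**Lemma 4.** Each epoch either outputs a point with gradient norm at most $1$, or decreases $F$ by at least $1/512$.

**Theorem 1.** Under Assumptions 2 and 3, HOrMo outputs an $\epsilon$-stationary point whenever all requests meet their tolerances. It makes $\tilde O(R\,m_{(j)})$ requests of level $j$, whose tolerance in the original units is $\tilde\Theta(\epsilon\,m_{(j)}^4)$. Hence, for every $G\ge\epsilon$, the number of requests with tolerance at most $G$ is
$$\tilde O\big(R\min\{(G/\epsilon)^{1/4},\sqrt\kappa\}\big).$$

**Theorem 2.** There is a factor $\Lambda=\tilde O(1)$ such that, under Assumptions 1–3, the following hold.

(a) HOrMo can be scheduled to succeed on every pattern with $D(\mathcal G)\ge\Lambda R$.

(b) For every arrival sequence with $D(\mathcal G_T)\ge\Lambda R$, the asynchronous implementation succeeds within $T$ arrivals. It needs no knowledge of the sequence, $T$ or $K$.

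**Theorem 3.** There is an absolute constant $C$ such that, for every pattern with
$$C\,(D(\mathcal G)+1)\log(2|V|)\le R,$$
no randomized algorithm succeeds. More precisely, in sufficiently high dimension, every algorithm fails with probability at least $0.9$ on some instance satisfying Assumptions 1–3.

**Corollary 1.** Fix any arrival sequence and any $T$. Suppose some algorithm, possibly designed for this sequence, succeeds within $T$ arrivals for the gap $2C\Lambda\log(2ST)\,\Delta$. Then asynchronous HOrMo succeeds within $T$ arrivals for the gap $\Delta$.

Indeed, taking $\Lambda\ge1$, Theorem 3 gives $D(\mathcal G_T)+1>2\Lambda R$, so Theorem 2(b) applies.

**Remark 2.** Once $D(\mathcal G)$ exceeds a polylogarithmic threshold, the largest initial gap that $\mathcal G$ can handle is
$$D(\mathcal G)\,\epsilon^{3/2}/\sqrt\rho$$
up to logarithmic factors. For a chain, this recovers the sequential rates $\epsilon^{-7/4}$ and $\epsilon^{-7/2}$.

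**Remark 3.** The lower bound uses the gates and random rotations of Carmon et al. (2020) and the probabilistic zero-chains of Arjevani et al. (2023). The saturating links and the rare bias correction follow Woodworth et al. (2021). Slow blocks between gates appear in the noiseless bounds of Zhou (2026) and Zhang et al. (2026). The new step is to give every link its own stiffness, saturation level and mass, so that one objective encodes an arbitrary word.

## 4 Examples

The first example shows that Definition 1 needs mixed words and that HOrMo needs many levels.

Let $Y$ be a power of two, $\kappa=Y^2$, $\sigma/\epsilon=Y^4$, and let $P\ge Y$ be an integer. For each power of two $m\le Y$, take $Pm$ rounds of *type* $m$. Such a round consists of $(Y/m)^8$ parallel gradients, and it sees all earlier rounds.

**Proposition 1.**

(a) Place the rounds of type $m$ at times $1/m,2/m,\dots,P$, breaking ties arbitrarily. Then $D\ge P/2$.

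(b) Sort the same rounds by increasing type. Then $D\le5P\kappa^{-7/16}$, although every word with one repeated letter and weight at most $P/2$ still fits.

(c) In pattern (a), choose any sets $V_1\prec V_2\prec\cdots$ with at most $k$ distinct sizes, and use each as one round of parallel gradients. The resulting pattern has $D\le9P\kappa^{-7/(16k+16)}$.

By Theorems 2 and 3, reordering the rounds changes the solvable gap by a power of $\kappa$. Likewise, every fixed schedule of successive mini-batches with a bounded number of sizes loses a power of $\kappa$. This includes such a schedule with one local and one global batch size.

The second example specializes the theorems to the worst arrival sequence, for comparison with OrLoMo.

**Corollary 2.** Let $\nu=\sigma/(\epsilon\sqrt S)$ and
$$T^*=R\left[\nu^2+\frac{K\sqrt\kappa}S+K\min\{\nu^2,\nu^{1/4},\sqrt\kappa\}\right].$$
Under arbitrary delays, HOrMo succeeds within $K+\tilde O(T^*)$ arrivals. Conversely, suppose an algorithm succeeds within $T\ge K$ round-robin arrivals and $R\ge2C\log(2ST)$. Then $T=\Omega(T^*/\log(2ST))$.

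**Remark 4.** In this notation, the guarantee of OrLoMo is $T=O(\kappa R[\nu^2+K+K\nu])$. That guarantee does not require a Lipschitz Hessian.

## 5 Conclusion

For non-convex objectives with a Lipschitz Hessian, multiscale depth determines the power of every delay pattern up to logarithmic factors. HOrMo attains this limit by applying ordered local momentum at every time scale. The method needs the problem parameters, and its logarithmic factors are large, so we make no claim about practical speed. Removing these factors remains open.

## Appendix

### A.1 The Solver

**Proof of Lemma 1.** Taylor's theorem gives
$$\|\mathcal H_j(z)-Hz\|\le\frac{\|z\|}{\delta_j}\left(\frac{\delta_j^2}2+2G_j\right)=\delta_j\|z\|.$$

If step $t$ is reached, then $\|f_s\|\le M\|v\|$ for $s<t$. Hence $(1-\beta_j)\|u_s^j\|\le\gamma_jM\|v\|$ for $s\le t$. Since $a_{s+1}=\sum_j[\gamma_jf_s-(1-\beta_j)u_s^j]$ and $\sum_j\gamma_j\le4\gamma$,
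$$\|a_s\|\le8\gamma M\|v\|=\frac{M\|v\|}{8\kappa}\qquad(1\le s\le t).\tag2$$

Each $I\in\mathcal P(t)$ was measured at time $e_I$, and $t-e_I<|I|$. If $|I|=2^j$, then both $\|\Delta w_I\|$ and $(t-e_I)\|\Delta u_I\|$ are at most $4^jM\|v\|/(8\kappa)$. There are at most $n$ blocks, so (1) gives
$$\|r_t\|\le2n\cdot\frac{\kappa}{1000n^6}\cdot\frac{M\|v\|}{8\kappa}=\frac{\eta\|v\|}2.\qquad\blacksquare$$

**Proof of Lemma 2.** For $|q|<1$, put $s=(1-q)/(1+q)$, so that $\operatorname{Re}s>0$. Substitution gives
$$\Gamma(q)=\gamma\,\frac{1-s^2}{s}\,\chi(s),\qquad\chi(s)=\frac1n\sum_{j=0}^J\frac1{s+\omega_j}.\tag3$$
Let $\theta=h\gamma\in[0,1/2]$. We claim that $|1+h\Gamma(q)|\ge1/(9n)$.

If $|s|\ge2$, then $|\chi(s)|\le1/|s|$. So $|h\Gamma|\le\theta(1+|s|^{-2})\le5/8$, and the claim holds.

Now let $|s|\le2$. By conjugation, assume $\operatorname{Im}s\ge0$. Put $\varrho=\max\{|s|,\omega_J\}$, so that $|\chi(s)|\le1/\varrho$. Choose $j$ with $\varrho/2\le\omega_j\le\varrho$. Every term of $\chi$ has positive real part, and therefore
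$$\operatorname{Re}\chi(s)\ge\frac{\omega_j}{n(\varrho+\omega_j)^2}\ge\frac2{9n\varrho}\ge\frac{2}{9n}|\chi(s)|.$$
Thus $\arg\chi(s)\in[-\pi/2+\varphi,0]$, where $\varphi=\arcsin(2/(9n))$. By (3),
$$1+h\Gamma=(1-\theta)+\frac\theta n\sum_j\frac{\omega_j}{s+\omega_j}+\theta\,\frac{\chi(s)}s .$$
The last two terms lie in the convex cone of arguments $[-\pi+\varphi,0]$. The distance from $-(1-\theta)$ to this cone is $(1-\theta)\sin\varphi\ge1/(9n)$. This proves the claim.

So $Q=(1+h\Gamma)^{-1}$ has no pole in the closed unit disc, and $|Q|\le9n$ there. Since $\beta_0=0$, it is a ratio of polynomials of degree at most $n$. Spijker's lemma (1991) states that such a ratio, if it has no pole on the unit circle, satisfies
$$\oint_{|q|=1}|Q'(q)|\,|dq|\le2\pi n\max_{|q|=1}|Q(q)|.$$
Cauchy's formula for $Q'$ now gives $t|c_t(h)|\le9n^2$. Since $c_0=1$, the sum in the lemma is at most $1+9n^2(1+\ln N)\le10n^3$. $\blacksquare$

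**Proof of Lemma 3.** Step 4 of Algorithm 1 says that $\sum_tz_tq^t=\Gamma(q)\sum_tf_tq^t$ as formal power series, up to the last computed order.

*Certificates.* By Lemma 1, on an eigenspace of $H+\mu$ with eigenvalue $h$,
$$f_t=\sum_{s\le t}c_s(h)(v+r_{t-s}).$$
All these eigenvalues are at most $3\kappa$. On the span of the eigenspaces with $h\ge0$, the operator $c_s(H+\mu)$ has norm at most $\sup_{0\le h\le3\kappa}|c_s(h)|$. Lemma 2 therefore gives
$$\|P_{[-\mu,\infty)}f_t\|\le20n^3\|v\|=\eta M\|v\|.$$
A certificate has $\|f_t\|>M\|v\|$, which proves the claim.

*Solutions.* Let $s_0=1/(16\sqrt{n\kappa})$. Then $Ns_0\ge10n$, and in particular $s_0\ge\omega_J$. At $s=s_0$, equation (3) gives $\Gamma\ge\gamma/(4ns_0^2)=1$. Hence $q_*\le e^{-s_0}$ and $q_*^N\le e^{-10n}$.

Continue the recursion for $z_t$ with $f_t=0$ for $t\ge N$. Bound (2) persists, so $\|z_t\|\le t^2M\|v\|/8$. Since $\pi_{t+iN}=q_*^{iN}\pi_t$ and $\sum_{t<N}\pi_t=1$,
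$$\sum_{t\ge N}\pi_t\|z_t\|\le\frac{MN^2\|v\|}8\sum_{i\ge1}(i+1)^2q_*^{iN}\le MN^2e^{-10n}\|v\|\le\frac{\eta\|v\|}2 .$$
Evaluating the power series at $q_*$ gives
$$\bar z+\sum_{t\ge N}\pi_tz_t=\sum_{t<N}\pi_tf_t=v-(H+\mu)\bar z+\sum_{t<N}\pi_tr_t .$$
Lemma 1 completes the proof. $\blacksquare$

### A.2 The Outer Loop

**Proof of Lemma 4.** Note that $\delta_J\le10^{-2}$ and $G_J\le10^{-4}$. Any output therefore has gradient norm at most $1$.

Suppose the epoch has no output. Call $8g^\top p+\frac12p^\top Hp$ the *score* of a scaled candidate. We show that some score is at most $-1/4$.

*Case 1: $\|g\|\ge\kappa$.* The candidate $g$ has score at most $-8\kappa+\kappa/2$.

*Case 2: $\|g\|<\kappa$ and no certificate appears.* Let $E_i=\|(H+2)x_i+g\|$. Lemmas 1 and 3 give
$$E_{i+1}\le\delta_J\|x_i\|+\eta(E_i+\delta_J\|x_i\|).$$
So $E_{i+1}\le E_i/2$ whenever $E_i>\|x_i\|/2$. Since $\kappa4^{-n}\le1/16$, some $i\le2n$ satisfies
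$$E_i\le\tfrac12\max\{\|x_i\|,\tfrac18\}.$$
If $\|x_i\|\le1/8$, then $\|\nabla F(w+x_i)\|\le5/16+1/128+G_J\le1/2$, and step 4 would have produced an output. Hence $\|x_i\|>1/8$.

Put $p=x_i/\|x_i\|$ and $c=p^\top Hp$. The bound on $E_i$ gives $g^\top p\le-(c+3/2)\|x_i\|$. If $c\le-1/2$, then the score is at most $-1/4$ after the choice of sign. Otherwise it is at most $-(c+3/2)+c/2\le-5/4$.

*Case 3: a certificate appears.* Let $y$ be the last certificate, obtained with shift $2^{k_*}$, where $k_*\ge0$. The argument below is homogeneous, so take $\|y\|=1$.

By Lemma 3, $y$ has squared norm at least $1-\eta^2$ on the eigenvalues in $[-\kappa,-2^{k_*})$. This range is covered by the at most $2n$ bands $[-2^k,-2^{k-1})$ with $k_*<k\le\lceil\log_2\kappa\rceil$. So one of these bands, $E=[-\mu,-\mu/2)$ with $\mu\ge2$, has $\|P_Ey\|\ge1/(2\sqrt n)\ge5\eta$.

The call Solve$(\mu,y)$ returned a solution $\bar z$. The vector $y'=(H+\mu+1)\bar z$ satisfies
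$$\|P_Ey'\|\ge4\eta,\qquad\|P_{(-1/2,\infty)}y'\|\le2\eta .$$
The function $h\mapsto(h+\frac12)/(h+\mu+1)^2$ is at most $1/(4\mu)$ for $h>-1/2$, and at most $-1/(4\mu)$ on $E$. All remaining eigenvalues contribute nonpositively to $\bar z^\top(H+\frac12)\bar z$. Hence
$$\bar z^\top(H+\tfrac12)\bar z\le\frac{4\eta^2-16\eta^2}{4\mu}<0,$$
and $\bar z$ has score at most $-1/4$.

Scores are estimated within $\delta_J/2$, so the chosen $p$ has score at most $-1/4+\delta_J$. Taylor's theorem gives
$$F(w+p/8)-F(w)\le\frac1{64}\left(-\frac14+\delta_J+8G_J+\frac1{48}\right)\le-\frac1{512}.\qquad\blacksquare$$

**Proof of Theorem 1.** By Lemma 4 and Assumption 3, at most $512R$ epochs have no output.

Each epoch makes $O(n)$ level-$J$ requests and $O(n)$ calls to Solve. Each call makes at most $4N2^{-j}$ requests of level $j$. Since $N=\tilde\Theta(\sqrt\kappa)$, the total at level $j$ is $\tilde O(Rm_{(j)})$. For the same reason, $\delta_j=\tilde\Theta(m_{(j)}^2)$. Summing over the levels with $G_j\le G$ gives the last claim. $\blacksquare$

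### A.3 Proof of Theorem 2

**Answering requests.** We use the median of means (Nemirovski and Yudin 1983). Form $k$ groups of at least $\lceil90\sigma^2/G_j^2\rceil$ samples each. By Chebyshev's inequality, each group mean is within $G_j/3$ of the gradient with probability at least $0.9$. By Hoeffding's inequality, a strict majority of the means are this close, except with probability $e^{-0.32k}$.

Return a group mean that is within $2G_j/3$ of a strict majority of the means. On the event above, such a mean exists, and its error is at most $G_j$.

There are $\tilde O(R\sqrt\kappa)$ requests. So $k=O(\log(2\kappa R))$ makes all of them accurate with probability at least $2/3$. By Theorem 1, $B_j=\Lambda_0b(m_{(j)})$ samples suffice for an integer $\Lambda_0=\tilde O(1)$.

**Part (a).** Replace each level-$j$ request by $\Lambda_0$ copies of the letter $m_{(j)}$. The resulting word $W$ has weight $\tilde O(R)$. Choose $\Lambda$ so that $\Lambda R$ exceeds six times this weight. Then $W$ fits.

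Assign to each request the union of its $\Lambda_0$ node sets. Every node in this union knows the answers used by all earlier requests, so it can compute the requested point. Theorem 1 applies.

**Part (b).** We use the following observation about $\mathcal G_T$:

$(\ast)$ If $V_1\prec V_2\prec V_3$ and $|V_2|>S$, then every job meeting $V_1$ arrives before any job meeting $V_3$ starts.

Indeed, a job meeting both $V_1$ and $V_3$ would contain all of $V_2$, which is impossible. For distinct jobs, the statement is the definition of $\prec$.

If there is only one packet, the first arrival finishes it. Otherwise, divide the packets into consecutive groups of two or three. By the greedy rule, each group has total batch size $B>S$.

Repeat the subword of each group six times. The resulting word has weight less than $\Lambda R$, so it fits. Each group thus obtains six ordered node sets, each of size at least $B$. Each such set meets at least $\lceil B/S\rceil$ jobs, which is enough for any packet of the group.

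Assign the jobs meeting the first, third and fifth sets to the packets of the group, in order. By $(\ast)$, the jobs assigned to a packet start after all jobs assigned to earlier packets have arrived.

We claim that the server finishes each packet by the last arrival among its assigned jobs. By induction, all earlier packets are finished when these jobs start. If one of them receives a later packet, the present packet is already finished. Otherwise they all work on the present packet, and together they finish it.

Finally, which jobs are used depends only on the arrival sequence and the fixed packet sizes. Their samples are therefore fresh, and the probability bound above applies. $\blacksquare$

### A.4 Proof of Theorem 3

Choose a word that does not fit and has weight at most $D(\mathcal G)+1$. Every word with more than $|V|$ letters fails to fit, so by truncation we may assume that it has at most $|V|+1$ letters.

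Repeat each letter $\ell=\lceil C_1\log(2|V|)\rceil$ times, for a large absolute constant $C_1$. Let $W\le\ell(D(\mathcal G)+1)$ now denote the weight of the repeated word.

**Step 1: a function that encodes the word.** Cut the repeated word into at most $W+1$ consecutive groups, each of weight at most $2$.

A group $(m_1,\dots,m_k)$ receives its own coordinates $y_0,\dots,y_k$, with masses
$$c_0=c_k=1,\qquad c_j=\max\{1/m_j,1/m_{j+1}\}\quad(0<j<k).$$
Its total mass is at most $6$. Put $\theta_j=y_j/\sqrt{c_j}$. The energy of the group is
$$\sum_{j=1}^k\phi_{m_j}(\theta_{j-1}-\theta_j),\qquad\phi_m(t)=m^6\psi(t/m^{5/2}),\qquad\psi(t)=\sqrt{1+t^2}-1 .$$
For $j\ge1$, we say that $y_j$ *carries* the letter $m_j$. Let $y_i^{\rm in}$ and $y_i^{\rm out}$ be the first and last coordinates of group $i$.

Fix three smooth functions:

- $\Psi$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, with $0\le\Psi'\le4$.
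- $\Phi$ is nondecreasing with values in $[0,1/32]$. Its derivative has compact support, and $\Phi'\ge1/256$ on $[-1,2]$.
- $\Xi$ is convex, vanishes on $[0,\infty)$, and has $\Xi'=-1$ on $(-\infty,-1]$.

With the convention $\Psi(y_0^{\rm out})=1$, define
$$f(y)=\sum_i\Big[\text{energy of group }i-\Psi(y_{i-1}^{\rm out})\Phi(y_i^{\rm in})+\Xi(y_i^{\rm in})\Big].$$
Number all coordinates consecutively as $1,\dots,\bar n$. The function has four properties.

*(P1) We have $f(0)\le0$, $\inf f\ge-(W+1)$, $\|\nabla^2f\|=O(\kappa)$ and $\|\nabla^3f\|=O(1)$.*

The first two bounds are immediate. A link with letter $m$ is $\phi_m$ composed with a linear form of norm at most $\sqrt{2m}$. Also $|\phi_m''|\le m$ and $|\phi_m'''|=O(m^{-3/2})$. So its second and third derivatives are $O(m^2)$ and $O(1)$. Every term involves at most two consecutive coordinates, and each coordinate occurs in boundedly many terms. The bounds for $f$ follow.

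*(P2) The function $f$ is Lipschitz, and $\langle y,\nabla f(y)\rangle\ge-O(W+1)$.*

All terms have bounded gradients. We have $t\phi_m'(t)\ge0$ and $t\,\Xi'(t)\ge0$, and both $\Psi'$ and $\Phi'$ have compact support.

*(P3) If $y_l=0$ for all $l>i$, then $\partial_lf(y)=0$ for all $l>i+1$. If also coordinate $i+1$ carries $m$, then $|\partial_{i+1}f(y)|\le m^4$.*

This follows from $\phi_m'(0)=\Psi(0)=\Psi'(0)=\Xi'(0)=0$, the bound $|\phi_m'|\le m^{7/2}$, and the fact that the mass is at least $1/m$.

*(P4) If $y_{\bar n}<1$, then $\|\nabla f(y)\|>10^{-3}$.*

Suppose not, and take the first group $i$ with $y_i^{\rm out}<1$. Within this group, Cauchy–Schwarz gives
$$\sum_j|\partial f/\partial\theta_j|\le\sqrt6\cdot10^{-3}<1/400 .$$
Let $\tau=\Psi'(y_i^{\rm out})\Phi(y_{i+1}^{\rm in})\in[0,1/8]$, with $\tau=0$ for the last group.

For $j\ge1$, the derivatives with respect to $\theta_j,\dots,\theta_k$ sum to $-\phi_{m_j}'(\theta_{j-1}-\theta_j)-\tau$. Hence $|\phi_{m_j}'(\theta_{j-1}-\theta_j)|\le1/4$. Since $|t|\le2|\psi'(t)|$ whenever $|\psi'(t)|\le1/2$, we get $|\theta_{j-1}-\theta_j|\le1/(2m_j)$. Summing over $j$ gives $y_i^{\rm in}<2$.

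The derivatives with respect to all the $\theta_j$ of the group then sum to
$$-\Phi'(y_i^{\rm in})+\Xi'(y_i^{\rm in})-\tau\le-1/256,$$
a contradiction.

**Step 2: rotation and cutoff.** Let $U\in\mathbb R^{d\times\bar n}$ have uniformly random orthonormal columns. Choose a smooth $\zeta_1$ with values in $[0,1]$ and $|\zeta_1'|\le2$, equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Choose a smooth convex $\zeta_2$ that vanishes on $[0,1]$ and has slope $1$ on $[2,\infty)$. For large $r\ge1$, put
$$\tilde f(x)=\zeta_1(\|x\|/r)\,f(U^\top x)+(7\operatorname{Lip}f+3)\,r\,\zeta_2(\|x\|/r).$$
Its gap is at most $W+1$. By the product rule, the derivative bounds in (P1) increase by $O_f(1/r)$, where the constant does not depend on $d$.

For $\|x\|\ge2r$, the first term has gradient norm at most $7\operatorname{Lip}f+2$, so $\|\nabla\tilde f(x)\|\ge1$.

For $\|x\|\le2r$, write $y=U^\top x$. Then $\nabla\tilde f(x)=U\nabla f(y)+\lambda x/\|x\|$, with $\lambda\ge0$, and $\lambda=0$ when $\|x\|\le r$. The norm of this vector is at least $\|\nabla f(y)\|-\lambda$. By (P2) and projection on $x$, it is also at least $\lambda-O_f(1/r)$.

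Averaging these two bounds and using (P4), we obtain, for large $r$,
$$\|\nabla\tilde f(x)\|>1/A\quad\text{if }y_{\bar n}<1\text{ or }\|x\|\ge2r,\qquad A=4000.\tag4$$

Set $F(w)=AA'\tilde f(w/A')$ for a large absolute constant $A'$. Then Assumption 2 holds. The gap is $O(W+1)$, which is at most $R$ when $C$ is large. Below we describe queries by $x=w/A'$.

**Step 3: the oracle.** Fix a small $\alpha\in(0,1)$. If $\|x\|>3r$, return the exact gradient, which does not depend on $U$.

Otherwise, let $i$ be the largest index with $|y_i|>\alpha$, or $0$ if there is none. Let $y^\circ$ be $y$ with the coordinates after $i$ set to zero. Define $g^\circ$ by the formula for $\nabla\tilde f(x)$, with $f(y)$ and $\nabla f(y)$ replaced by $f(y^\circ)$ and $\nabla f(y^\circ)$. Then $\|g^\circ-\nabla\tilde f(x)\|=O_f(\alpha)$, uniformly in $d$.

The sample consists of independent bits $Z_0,\dots,Z_{\bar n}$ with means $p_0,\dots,p_{\bar n}$. We take

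- $p_0=1/(100|V|)$;
- $p_l=\min\{1,4A^2/b(m)\}$ if coordinate $l$ carries $m$;
- $p_l=1$ for the other coordinates.

Obtain $g^\bullet$ from $g^\circ$ by multiplying $\partial_{i+1}f(y^\circ)$ by $Z_{i+1}/p_{i+1}$, with no change if $i=\bar n$. Return
$$A\left[g^\bullet+\frac{Z_0}{p_0}\big(\nabla\tilde f(x)-g^\circ\big)\right].$$

This oracle is unbiased. If $p_{i+1}<1$, then $b(m)\le2\sigma^2/m^8$. By (P3), the first term then contributes variance at most $A^2m^8/p_{i+1}\le\sigma^2/2$. The second term is independent of the first, and contributes at most $\sigma^2/2$ when $\alpha$ is small. So Assumption 1 holds.

**Step 4: progress is controlled by the bits.** Let $Z_{v,l}$ denote the bits at node $v$, and set $Z_{v,\bar n+1}=0$. Define recursively
$$\operatorname{pr}^-(v)=\max_{u\prec v}\operatorname{pr}(u),\qquad\operatorname{pr}(v)=\operatorname{pr}^-(v)+Z_{v,\operatorname{pr}^-(v)+1},$$
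where an empty maximum is $0$. Treat the output as a query that follows all nodes.

Consider an auxiliary run in which the $Z_0$ term is dropped and, at node $v$, the index $i$ is chosen only among indices up to $\operatorname{pr}^-(v)$. Fix the bits and the algorithm's randomness. By (P3) and induction, the query $x_v$ of this run depends only on the first $\operatorname{pr}^-(v)$ columns of $U$. The answer depends only on the first $\operatorname{pr}(v)$ columns.

Given the first $\operatorname{pr}^-(v)$ columns, each later column $U_l$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$\Pr\big(\|x_v\|\le3r,\ |\langle U_l,x_v\rangle|>\alpha\big)\le\frac{9r^2}{\alpha^2(d-\bar n)}.$$

For large $d$, with probability at least $0.98$, none of these events occurs and every $Z_{v,0}$ is zero. The true and auxiliary runs then coincide, by induction along $\prec$. If moreover $\max_v\operatorname{pr}(v)<\bar n$, then (4) shows that the output has gradient norm greater than $1$.

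**Step 5: full progress would make the word fit.** Write $[u,v]=\{v':u\preceq v'\preceq v\}$. Fix a position in the original word, with letter $m$. Let $l_1<\dots<l_\ell$ be the coordinates that carry its copies.

Suppose $|[u,v]|<b(m)$. Each set of $\ell$ nodes can be ordered as a chain in at most one way. So the probability that $[u,v]$ contains a chain $v_1\prec\dots\prec v_\ell$ with all $Z_{v_j,l_j}=1$ is at most
$$\binom{b(m)}{\ell}p_{l_1}^\ell\le\frac{(4A^2)^\ell}{\ell!}.$$
There are at most $|V|^2(|V|+1)$ choices of interval and position. For large $C_1$, with probability at least $0.99$, no such chain exists for any of them. Assume this event.

Suppose some node has progress $\bar n$. Take a minimal such node, then a minimal predecessor of it with progress $\bar n-1$, and so on. This gives a chain $v_1\prec\dots\prec v_{\bar n}$ with $Z_{v_l,l}=1$ for every $l$.

For each position of the original word, the interval $[v_{l_1},v_{l_\ell}]$ must then contain at least $b(m)$ nodes. These intervals are ordered by $\prec$. So the word fits, a contradiction.

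The algorithm therefore fails with probability at least $0.97$ on average over $U$, and hence for some fixed $U$. $\blacksquare$

### A.5 The Examples

**Proof of Proposition 1.** We use three facts. For every real $m\in[1,Y]$, there are fewer than $2Pm$ rounds of type at most $m$. The rounds of larger type contain at most $2PY^8m^{-7}$ nodes. Finally, a round meets at most one set of any ordered family, because its nodes are incomparable.

(a) For a letter $m$, let $m'$ be the power of two in $(m/2,m]$. Use the next round of type $m'$ at a strictly later time. This advances time by less than $2/m$. So every word of weight at most $P/2$ fits.

(b) Put $m=Y^{1/8}$. Take $\lceil2Pm\rceil-1$ letters $Y$, followed by $\lfloor2Pm^{-7}\rfloor+1$ letters $1$. There are at least as many letters $Y$ as rounds of type at most $m$. So the sets for the letters $1$ must lie in rounds of larger type, which have too few nodes. The weight of this word is at most $4PY^{-7/8}+1\le5PY^{-7/8}$.

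A word with one repeated letter and weight at most $P/2$ fits in the rounds of the corresponding type $m'$.

(c) Split $[1,Y]$ geometrically into $k+1$ ranges. One of them, $[m_-,m_+]$, has no set size strictly between $(Y/m_+)^8$ and $(Y/m_-)^8$. Call the sets above this gap *large* and the others *small*.

The three facts, applied at $m_-$, show that there are at most $4Pm_-$ large sets. Applied at $m_+$, they show that the small sets contain at most $4PY^8m_+^{-7}$ nodes.

Choose $m$ with $m^8=m_-m_+^7$. In the new pattern, the letter $m$ fits at most
$$4Pm_-+4Pm^8m_+^{-7}=8Pm_-$$
times in a row. Hence $D\le9Pm_-/m=9PY^{-7/(8k+8)}$. $\blacksquare$

**Proof of Corollary 2.** A packet that needs $i$ jobs finishes within $i+K-1$ arrivals, because at most $K-1$ older jobs are outstanding. Any two consecutive packets have total batch size above $S$. So there are at most $1+2\sum\min\{1,B/S\}$ packets, where the sum runs over requests and $B$ is the batch size. The number of arrivals is therefore at most
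$$K+2K\sum\min\{1,B/S\}+\sum B/S .$$
Now insert the counts of Theorem 1, together with $B_j/S=\tilde O(1/S+\nu^2m_{(j)}^{-8})$ and
$$\max_{1\le m\le\sqrt\kappa}m\min\{1,\nu^2m^{-8}\}=\min\{\nu^2,\nu^{1/4},\sqrt\kappa\}.\tag5$$
This gives the upper bound.

For the converse, Theorem 3 gives $D(\mathcal G_T)>D_0:=R/(2C\log(2ST))\ge1$. So for every $m$, the word with $k=\lfloor D_0m\rfloor$ letters $m$ fits. Counting nodes at $m=1$ gives $T=\Omega(D_0\nu^2)$.

Next, merge the node sets in runs of $\lfloor S/b(m)\rfloor+1$, so that each merged set has more than $S$ nodes. By $(\ast)$, every second merged set supplies one job of a chain of jobs. Under round-robin arrivals, such a chain has length at most $\lceil T/K\rceil$. Hence $k\min\{1,b(m)/S\}=O(T/K)$. Taking $m=\sqrt\kappa$, and then the maximizer in (5), gives the other two terms of $T^*$. $\blacksquare$
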